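# Approximate Vertex Sets of Near-Optimal Size for Semidefinite Optimization Problems with Arbitrary Compact Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** An $n\times n$ linear matrix inequality with interval uncertainty reduces to $2^{n-1}$ vertex constraints, although the number of uncertain entries is quadratic in $n$. We show that a reduction of this kind holds for *every* compact uncertainty set, if the set may be inflated by a fraction $\varepsilon\in(0,1]$ of its width. The inflated set contains a list of at most $(C/\varepsilon)^{d/2}(1+d^{-1}\log(1/\varepsilon))^{d+1}$ scenarios, independent of the nominal data and of the design, whose satisfaction implies robust feasibility. Here $C$ is an absolute constant, and $d\ge1$ equals $n-1$ for additive uncertainty, $p+q-2$ for a linearly transformed $p\times q$ uncertain matrix, and $n+m-1$ for $m+1$ jointly uncertain coefficient matrices. Some sets require $(32\varepsilon)^{-d/2}$ scenarios. The worst-case count is thus $(\Theta(1)/\varepsilon)^{d/2}$ when $\varepsilon\ge2^{-d}$, and we also prove that it is $\Theta(\varepsilon^{-d/2})$ for each fixed $d$. An algorithm is given for rational polytopes. For independent, centrally symmetric coefficient uncertainties, $m$ slack variables make the count polynomial in $m$ for fixed $n$.

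**Keywords** Semidefinite optimization · Robustness · Vertex results · Polytopic approximation

## 1 Introduction

A robust semidefinite program (SDP) in the variable $x\in\mathbb R^m$ has the form

$$\min\ c^\top x\quad\text{s.t.}\quad F(x,\Delta)\preceq0,\quad\forall\Delta\in\mathcal D, \tag{1}$$

where $F$ is a symmetric $n\times n$ matrix, affine in $x$ and in the uncertain data $\Delta$ separately; see [1, 2]. If $\mathcal D$ is a polytope, the linear matrix inequality (LMI) need only be imposed at its vertices. However, $\mathcal D$ lies in a space whose dimension is typically of order $n^2$ or more, and even an approximating polytope may need a number of vertices exponential in that dimension.

For interval uncertainty most vertices are redundant. Calafiore and Dabbene [3], following Rohn [4] and Alamo et al. [5], proved that $2^{n-1}$ constraints and $m$ slack variables represent an interval SDP exactly. They also showed that $2^{p+q-1}$ constraints suffice for a linearly transformed $p\times q$ interval matrix. These proofs choose the sign of each entry separately, so they do not apply when the entries are correlated, share a budget, or depend nonlinearly on physical parameters.

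In this paper we show that the drop from a quadratic to a linear exponent requires no structure of $\mathcal D$, once a tolerance $\varepsilon$ on the uncertainty level is accepted. For instance, let $\mathcal D=-\mathcal D$ be any compact convex set of symmetric $n\times n$ matrices, with $n\geq 2$, and let $0<\varepsilon\le1$. Then there are at most $(100/\sqrt\varepsilon)^n$ matrices $V_i\in(1+2\varepsilon)\mathcal D$ such that, for every symmetric $\bar F$,

$$\bar F+V_i\preceq0\ \ \forall i\quad\Longrightarrow\quad\bar F+\Delta\preceq0\ \ \forall\Delta\in\mathcal D .$$

The bound depends neither on the number of uncertain parameters nor on any condition number.

In Sect. 2 we prove such results for three standard uncertainty models, without convexity or symmetry assumptions. Each model has a *test dimension* $d$, linear in the sizes of the data. The worst-case number of scenarios is $(\Theta(1)/\varepsilon)^{d/2}$ for $\varepsilon\ge2^{-d}$, and $\Theta(\varepsilon^{-d/2})$ for fixed $d$. In the remaining range our bounds differ by a further factor of at most $(1+d^{-1}\log(1/\varepsilon))^{d+1}$. Section 2.5 shows how to compute the scenarios for rational polytopes. In Sect. 3 we extend the slack variable formulation of [3], with tolerance $\varepsilon$, to independent centrally symmetric uncertainties of arbitrary shape. Section 4 includes an application to uncertain linear systems.

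### 1.1 Related Literature

The results in [3–5] are exact but specific to intervals. The relaxation in [6] has polynomial size and bounded conservatism for box uncertainty, but its accuracy cannot be prescribed. Random sampling [7] applies to general sets and gives probabilistic rather than worst-case feasibility.

Polytopic approximation of a convex body in $\mathbb R^M$ goes back to Dudley [8] and to Bronshtein and Ivanov [9]. Barvinok [10] obtained $(C\varepsilon^{-1/2}\log(1/\varepsilon))^M$ vertices for symmetric bodies and small $\varepsilon$. Naszódi, Nazarov and Ryabogin [11] proved the sharp bound $e^{O(M)}\varepsilon^{-(M-1)/2}$. For problem (1), $M$ is the full dimension of the data.

The closest result known to us that avoids this exponent is due to Agarwal, Har-Peled and Varadarajan [12]. They approximate the extent of a family of $d$-variate polynomials with linearization dimension $k$ by $O(\varepsilon^{-\min\{d,k/2\}})$ of its members, with a dimension-dependent constant. We obtain the optimal exponent $d/2$, and also control the dependence on the dimension. Dimension counts for polynomials on varieties are used for low-rank approximation in [13] and for norming sets in [14]. In [14] the selected points lie on the variety, whereas here they come from an arbitrary set and only the test directions lie on a variety.

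Our use of Chebyshev polynomials is taken from [10], where they are combined with John's theorem [15]. That combination would lose a factor of order $\log(1/\varepsilon)$ per dimension here. We replace John's theorem by a version for linear maps (Lemma 2.2). Its existence proof is of the kind used in operator scaling [16] and in the stability theory of quiver representations [17]. To meet its hypothesis we pass to a subspace of least expansion, an idea borrowed from Petridis [18].

### 1.2 Notations

$\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\preceq$, and $\mathbb R^{p,q}$ is the space of real $p\times q$ matrices. The Euclidean norm is $\|\cdot\|$, the orthogonal projector onto a subspace $S$ is $\Pi_S$, and the cardinality of a finite set $W$ is $|W|$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. For sets of polynomials $\mathcal G$ and $E$, we write $\mathcal GE$ for the linear span of the products $gf$ with $g\in\mathcal G$, $f\in E$, and $E^2\doteq EE$. Likewise, for a set of matrices $\mathcal M$, the span of the vectors $Mw$ with $M\in\mathcal M$, $w\in S$ is $\mathcal MS$.

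## 2 SDPs with General Uncertainty

We study the following uncertain constraints:

$$\bar F(x)+\Delta\preceq0,\qquad\Delta\in\mathcal D\subset\mathbb S^n, \tag{2a}$$

$$\bar F(x)+L\Delta R(x)+R^\top(x)\Delta^\top L^\top\preceq0,\qquad\Delta\in\mathcal D\subset\mathbb R^{p,q}, \tag{2b}$$

$$\bar F(x)+\Delta_0+\sum_{k=1}^mx_k\Delta_k\preceq0,\qquad\Delta=(\Delta_0,\dots,\Delta_m)\in\mathcal D\subset(\mathbb S^n)^{m+1}. \tag{2c}$$

We call $\bar F,L,R$ the nominal data. The set $\mathcal D$ is only assumed to be nonempty and compact. Its *inflation* is

$$\mathcal D_\varepsilon\doteq\operatorname{conv}\mathcal D+\varepsilon(\operatorname{conv}\mathcal D-\operatorname{conv}\mathcal D).$$

If $\mathcal D=-\mathcal D$, this is $(1+2\varepsilon)\operatorname{conv}\mathcal D$.

**Definition 2.1** ($\varepsilon$-Vertex Set) Fix one of the models (2). A set $\mathcal V$ *dominates* $\mathcal D$ if, for all nominal data and all $x$, validity of the LMI on $\mathcal V$ implies its validity on $\mathcal D$. An *$\varepsilon$-vertex set* for $\mathcal D$ is a finite subset of $\mathcal D_\varepsilon$ that dominates $\mathcal D$.

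Replacing $\mathcal D$ in (1) by an $\varepsilon$-vertex set gives an ordinary SDP. Its feasible points are robustly feasible, and its optimal value lies between the robust optimal values for $\mathcal D$ and for $\mathcal D_\varepsilon$. Two questions arise.

**Problem 2.1** (Vertex Complexity) Determine the least number $N(\varepsilon)$ such that every $\mathcal D$ of the given format has an $\varepsilon$-vertex set with at most $N(\varepsilon)$ elements.

**Problem 2.2** (Vertex Computation) Given $\mathcal D$ and $\varepsilon$, construct a small $\varepsilon$-vertex set.

### 2.1 Direct Polytopic Approach and Test Forms

The vertices of any polytope between $\mathcal D$ and $\mathcal D_\varepsilon$ form an $\varepsilon$-vertex set. For a ball of dimension $M$, such a polytope needs at least $(32\varepsilon)^{-(M-1)/2}$ vertices (this is Theorem 2.2 below for (2b) with $p=M$, $q=1$). In the three models, $M$ equals $n(n+1)/2$, $pq$ and $(m+1)n(n+1)/2$, respectively. This approach controls the support function of $\mathcal D$ in all directions, but an LMI involves only special ones.

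Let $z=(z^1,\dots,z^t)$ with $z^a\in\mathbb R^{n_a}$. A *form* of type $(n_a,r_a)_{a\le t}$ is a real polynomial that is homogeneous of degree $r_a\ge1$ in each block $z^a$. Its *degree* and *test dimension* are

$$r\doteq\sum_ar_a,\qquad d\doteq\sum_a(n_a-1).$$

We associate a form $u_\Delta$ with each $\Delta$ as follows.

| Model | $z$ | $u_\Delta(z)$ | $r$ | $d$ |
|---|---|---|---|---|
| (2a) | $v$ | $v^\top\Delta v$ | 2 | $n-1$ |
| (2b) | $(v,w)$ | $v^\top\Delta w$ | 2 | $p+q-2$ |
| (2c) | $((x_0,x),v)$ | $\sum_{k=0}^mx_kv^\top\Delta_kv$ | 3 | $n+m-1$ |

Let $h_{\mathcal D}(z)\doteq\max_{\Delta\in\mathcal D}u_\Delta(z)$.

**Lemma 2.1** *A nonempty compact set $\mathcal V$ dominates $\mathcal D$ if and only if $h_{\mathcal V}(z)\ge h_{\mathcal D}(z)$ for all $z$, where in model (2c) only points with $x_0\ge0$ are considered.*

*Proof* The quadratic form of the left-hand side of (2) at a vector $\zeta$ is $\zeta^\top\bar F(x)\zeta$ plus, respectively, $u_\Delta(\zeta)$, $2u_\Delta(L^\top\zeta,R(x)\zeta)$, or $u_\Delta((1,x),\zeta)$. This proves sufficiency.

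For necessity, suppose that $h_{\mathcal V}(z)<\tau<h_{\mathcal D}(z)$. In model (2a), rescale so that $\|v\|=1$ and take

$$\bar F=-\tau vv^\top-\Lambda(I-vv^\top). \tag{3}$$

For large $\Lambda$, a Schur complement and compactness give $\bar F+\Delta\prec0$ on $\mathcal V$. On the other hand, $v^\top(\bar F+\Delta)v>0$ for some $\Delta\in\mathcal D$. In model (2c), perturb and rescale $z$ so that $x_0=1$ and $\|v\|=1$, and argue in the same way with $\Delta_0+\sum_kx_k\Delta_k$. In model (2b), take $L=e_1v^\top$, $R=we_1^\top$ and $\bar F=-2\tau e_1e_1^\top$, where $e_1$ is the first coordinate vector. □

### 2.2 Selection from a Family of Polynomials

The main tool is a decomposition of John type for a set of linear maps.

**Lemma 2.2** *Let $a,b\ge1$ and $\lambda=b/a$. Let $\mathcal M\subset\mathbb R^{b,a}$ be compact, with $\mathcal M\mathbb R^a=\mathbb R^b$ and*

$$\dim\mathcal MS>\lambda\dim S\quad\text{for every subspace }S\text{ with }0<\dim S<a. \tag{4}$$

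*Then there exist $P\succ0$, $Q\succ0$ and finitely many $M_i\in\mathcal M$, $w_i\in\mathbb R^a$ such that*

$$MP^{-1}M^\top\preceq Q^{-1},\quad\forall M\in\mathcal M, \tag{5a}$$

$$\lambda P^{-1}=\sum_iw_iw_i^\top,\qquad Q^{-1}=\sum_iM_iw_iw_i^\top M_i^\top. \tag{5b}$$

*Proof* The closed convex cone

$$\mathcal C\doteq\{(P,Q)\in\mathbb S^a\times\mathbb S^b:\ M^\top QM\preceq P\ \ \forall M\in\mathcal M\}$$

contains positive definite pairs. On these pairs consider $\Phi(P,Q)\doteq\log\det Q-\lambda\log\det P$, which is invariant under a common positive scaling of $P$ and $Q$. We first show that $\Phi$ attains its maximum.

Let $\rho_i$ be the minimum of $\dim\mathcal MS$ over subspaces $S$ of dimension $i$. Then $0=\rho_0<\rho_1\le\dots\le\rho_a=b$. By (4) and integrality, $\rho_i-\lambda i\ge1/a$ for $0<i<a$. Choose $M^{(1)},\dots,M^{(T)}\in\mathcal M$ with the same linear span as $\mathcal M$, and set

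$$A_S\doteq\sum_{t=1}^TM^{(t)}\Pi_SM^{(t)\top}.$$

This matrix is positive semidefinite with range $\mathcal MS$. If $\dim S=i\ge1$, its $\rho_i$th largest eigenvalue is therefore positive. The projectors of rank $i$ form a compact set, so this eigenvalue is at least a constant $\gamma>0$ independent of $S$ and $i$. Hence $A_S\succeq\gamma\Pi_{S'}$ for some subspace $S'$ of dimension $\rho_i$.

Take a positive definite pair in $\mathcal C$. Let $\alpha_1\le\dots\le\alpha_a$ and $\beta_1\le\dots\le\beta_b$ be the eigenvalues of $P$ and $Q$. If $S$ is spanned by the first $i$ eigenvectors of $P$, the Courant–Fischer theorem gives

$$\gamma\beta_{\rho_i}\le\gamma\operatorname{tr}(Q\Pi_{S'})\le\operatorname{tr}(QA_S)\le T\operatorname{tr}(P\Pi_S)\le Ta\,\alpha_i .$$

Thus $\beta_{\rho_i}\le\kappa\alpha_i$ with $\kappa=Ta/\gamma$, and so $\log\det Q\le\sum_i(\rho_i-\rho_{i-1})\log(\kappa\alpha_i)$. Summation by parts yields

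$$\Phi(P,Q)\le b\log\kappa-\sum_{i=1}^{a-1}(\rho_i-\lambda i)\log\frac{\alpha_{i+1}}{\alpha_i}\le b\log\kappa-\frac1a\log\frac{\alpha_a}{\alpha_1}.$$

Normalize $\alpha_1=1$. On a superlevel set of $\Phi$, the numbers $\alpha_a$ and $\beta_b\le\kappa\alpha_a$ are bounded above. Also $\det Q\ge e^{\Phi}$ is bounded away from zero, and hence so is $\beta_1$. The normalized superlevel sets are therefore compact, and a maximizer $(P,Q)$ exists.

Membership in $\mathcal C$ says that each $Q^{1/2}MP^{-1/2}$ has spectral norm at most one, which is equivalent to (5a). For any $(P',Q')\in\mathcal C$ and small $t>0$, the pair $(P+tP',Q+tQ')$ is positive definite and lies in $\mathcal C$. Differentiating $\Phi$ at $t=0$ gives

$$\lambda\operatorname{tr}(P^{-1}P')-\operatorname{tr}(Q^{-1}Q')\ge0 .$$

So $(\lambda P^{-1},-Q^{-1})$ belongs to the dual cone of $\mathcal C$. By definition, $\mathcal C$ is the dual cone of

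$$\Gamma\doteq\{(ww^\top,-Mww^\top M^\top):\ \|w\|=1,\ M\in\mathcal M\}.$$

The set $\Gamma$ is compact and its first components have unit trace, so its convex conic hull is closed. By the bipolar theorem this hull is the dual cone of $\mathcal C$, which proves (5b). □

We apply the lemma to multiplication operators. The loss is then governed by a ratio of two dimensions, which can stay bounded while both dimensions grow.

**Lemma 2.3** *Let $\mathcal G$ be a compact subset of a finite-dimensional space of real polynomials, containing a nonzero polynomial. Let $E_0$ be a nonzero finite-dimensional space of polynomials, and put $E_0'=\mathcal GE_0$. There exist $g_1,\dots,g_N\in\mathcal G$, with $N\le\dim E_0^2+\dim(E_0')^2$, such that*

$$|g(z)|\le\sqrt{\frac{\dim E_0'}{\dim E_0}}\ \max_i|g_i(z)|,\qquad\forall g\in\mathcal G,\ \forall z .$$

*Proof* Among the nonzero subspaces $E\subset E_0$ that minimize $\dim\mathcal GE/\dim E$, choose one of least dimension. Put $a=\dim E$, $b=\dim\mathcal GE$ and $\lambda=b/a\le\dim E_0'/\dim E_0$.

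Let the vectors $\phi(z)$ and $\psi(z)$ list bases of $E$ and $\mathcal GE$. Let $M_g$ be the matrix of multiplication by $g$ in these bases, so that

$$M_g^\top\psi(z)=g(z)\phi(z).$$

By the choice of $E$, the set $\{M_g:g\in\mathcal G\}$ satisfies the hypotheses of Lemma 2.2. With $P,Q,w_i$ and $M_i=M_{g_i}$ from that lemma, define

$$\sigma\doteq\phi^\top P^{-1}\phi,\qquad\sigma'\doteq\psi^\top Q^{-1}\psi,\qquad f_i\doteq w_i^\top\phi .$$

Relations (5) give, at every point,

$$g^2\sigma\le\sigma'\ \ \forall g\in\mathcal G,\qquad(\lambda\sigma,\sigma')=\sum_i(f_i^2,\ g_i^2f_i^2).$$

The last identity holds in the vector space $E_0^2\times(E_0')^2$. By Carathéodory's theorem for cones, after rescaling the $f_i$ we may keep at most $\dim E_0^2+\dim(E_0')^2$ terms. Then

$$g^2\sigma\le\sum_ig_i^2f_i^2\le\lambda\sigma\max_ig_i^2 .$$

The polynomial $\sigma$ is nonnegative and nonzero, hence positive on a dense set. Dividing by it there and using continuity proves the claim. □

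**Corollary 2.1** (Selection of Forms) *Let $\mathcal K=-\mathcal K$ be a nonempty compact set of forms of a common type, with degree $r$ and test dimension $d\ge1$. For $0<\varepsilon\le1$, there exist $u_1,\dots,u_N\in\mathcal K$, with $N\le(50r/\sqrt\varepsilon)^{d+1}$, such that*

$$\max_{u\in\mathcal K}u(z)\le(1+\varepsilon)\max_iu_i(z),\qquad\forall z. \tag{6}$$

*Proof* We may assume $\mathcal K\ne\{0\}$. Let $H_l$ be the space of polynomials that are homogeneous of degree $lr_a$ in each block $z^a$. Its dimension

$$D_l=\prod_a\prod_{i=1}^{n_a-1}\frac{lr_a+i}{i}\le\binom{lr+d}{d}$$

is nondecreasing in $l$, and $D_{l'}/D_l\le(l'/l)^d$ for $l'\ge l\ge1$.

Put $j=\lfloor2/\sqrt\varepsilon\rfloor$ and $k=2dj$. Let $T_j$ be the Chebyshev polynomial of degree $j$. We apply Lemma 2.3 with

$$\mathcal G=\{T_j(u):u\in\mathcal K\},\qquad E_0=H_k\oplus\dots\oplus H_{k+j}.$$

Since $E_0'\subset H_k\oplus\dots\oplus H_{k+2j}$,

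$$\frac{\dim E_0'}{\dim E_0}\le\frac{(2j+1)D_{k+2j}}{(j+1)D_k}\le2\Big(1+\frac1d\Big)^d\le2e .$$

As $2k+4j\le8dj$, the number of selected forms $u_i$ is at most

$$(6j+2)D_{8dj}\le8j\,\big(e(8rj+1)\big)^d\le8j\,(25rj)^d .$$

Suppose that $|u_i(z)|\le1$ for all $i$. Then $|T_j(u_i(z))|\le1$, so $|T_j(u(z))|\le\sqrt{2e}<2.4$ for all $u\in\mathcal K$. But for $|t|\ge1+\varepsilon$ we have $|T_j(t)|\ge1+j^2\varepsilon\ge1+16/9>2.4$. Hence $|u(z)|\le1+\varepsilon$.

By homogeneity, $|u(z)|\le(1+\varepsilon)\max_i|u_i(z)|$ for every $z$. Adding the forms $-u_i$ to the list gives (6), with $N\le16j(25rj)^d\le(50r/\sqrt\varepsilon)^{d+1}$. □

### 2.3 Vertex Sets of Reduced Cardinality

We can now prove the main result.

**Theorem 2.1** (Reduced Vertex Sets for Arbitrary Uncertainty) *Consider any of the models (2), with degree $r\le3$ and test dimension $d\ge1$, and let $0<\varepsilon\le1$. Then*

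$$N(\varepsilon)\le(50r/\sqrt\varepsilon)^{d+1}, \tag{7a}$$

$$N(\varepsilon)\le(C/\varepsilon)^{d/2}\,\ell^{\,d+1},\qquad\ell\doteq1+d^{-1}\log(1/\varepsilon), \tag{7b}$$

$$N(\varepsilon)\le C_d\,\varepsilon^{-d/2}, \tag{7c}$$

*where $C$ is an absolute constant and $C_d$ depends only on $d$.*

*Proof* Let $\mathcal K=\{u_\Delta-u_{\Delta'}:\Delta,\Delta'\in\mathcal D\}$. If $\mathcal K=\{0\}$, then $\mathcal D$ is a single point and there is nothing to prove. Suppose that the forms $u_i=u_{\Delta^i}-u_{\Delta'^i}$ satisfy (6), and define

$$V_i\doteq\Delta^i+\varepsilon(\Delta^i-\Delta'^i)\in\mathcal D_\varepsilon. \tag{8}$$

Then $u_{V_i}=u_{\Delta'^i}+(1+\varepsilon)u_i$, and therefore

$$\max_iu_{V_i}(z)\ge\min_{\Delta\in\mathcal D}u_\Delta(z)+\max_{u\in\mathcal K}u(z)=h_{\mathcal D}(z).$$

By Lemma 2.1, the $V_i$ form an $\varepsilon$-vertex set. It thus suffices to achieve (6) with the stated numbers of forms. Corollary 2.1 gives (7a).

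*Normalization.* Choose a basis $b_1,\dots,b_\mu\in\mathcal K$ of the span of $\mathcal K$ in which all elements of $\mathcal K$ have coordinates in $[-2,2]$. A basis of maximal absolute determinant has this property, by Cramer's rule. The forms have degree at most three in at most $d+2$ variables, so $\mu\le(d+2)^3$.

Identify $u$ with its coordinate vector, so that $u(z)=u^\top b(z)$, and put

$$\|y\|_{\mathcal K}\doteq\max_{u\in\mathcal K}u^\top y\ \ge\ \|y\|_\infty,\qquad Y\doteq\{b(z):\ \|b(z)\|_\infty=1\}.$$

We say that $u$ *$\alpha$-serves* $y$ if $u^\top y\ge(1-\alpha)\|y\|_{\mathcal K}$. Since $1-\varepsilon/2\ge1/(1+\varepsilon)$, homogeneity shows that (6) holds if every point of $Y$ is $(\varepsilon/2)$-served by some $u_i$.

*Proof of (7b).* We apply Corollary 2.1 to $s$ independent copies of the problem, so that the extra unit in its exponent is shared among them. We then return to a single copy by greedy covering, as in [19].

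Let $\theta=\varepsilon/14$ and $\eta=1/\lceil2\mu/\theta\rceil$. Choose a set

$$W\subset\{\omega\in(\eta\mathbb Z)^\mu:\ \|\omega\|_\infty=1\} \tag{9}$$

such that each point of $Y$ is within distance $\eta$ of a point of $W$ in the maximum norm, and vice versa. Rounding the points of $Y$ gives such a set. For two such neighbors $y,y'$ we have $|u^\top(y-y')|\le\theta$ for all $u\in\mathcal K$, and $\|y\|_{\mathcal K},\|y'\|_{\mathcal K}\ge1$. Consequently, for $0\le\alpha\le1$,

$$u\ \ \alpha\text{-serves }y\quad\Longrightarrow\quad u\ \ (\alpha+2\theta)\text{-serves }y'. \tag{10}$$

For each $\omega\in W$ pick $u_\omega\in\mathcal K$ maximizing $u^\top\omega$. Let $\mathcal K'=\{\pm u_\omega:\omega\in W\}$ and $h'(z)=\max_{u\in\mathcal K'}u(z)$. By (10), $h'(z)\ge(1-2\theta)\|b(z)\|_{\mathcal K}>0$ whenever $b(z)\in Y$.

Let $s=\lfloor\ell\rfloor$. The products $u_1(z_1)\cdots u_s(z_s)$, with $u_l\in\mathcal K'$, are forms in $(z_1,\dots,z_s)$ of degree $rs$ and test dimension $ds$. Corollary 2.1, with tolerance $\theta$, selects at most

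$$N_s\doteq(50rs/\sqrt\theta)^{ds+1}$$

of them. Fix a factorization of each selected product. Whenever $b(z_1),\dots,b(z_s)\in Y$, one of these products satisfies

$$\prod_{l=1}^s\frac{|u_l(z_l)|}{h'(z_l)}\ge\frac1{1+\theta}.$$

Each factor is at most one, so each is at least $1/(1+\theta)$. Hence, for every $l$, either $u_l$ or $-u_l$ $3\theta$-serves $b(z_l)$.

Let $W(u)$ be the set of points of $W$ that $u$ $5\theta$-serves. By (10), $W^s$ is covered by at most $2^sN_s$ sets $W(u_1)\times\dots\times W(u_s)$ with $u_l\in\mathcal K'$. For every $W'\subset W$ it follows that

$$|W'|^s\le2^sN_s\Big(\max_{u\in\mathcal K'}|W(u)\cap W'|\Big)^s .$$

Now repeatedly choose the $u\in\mathcal K'$ for which $W(u)$ contains the most points not yet covered. Each step covers at least a fraction $1/(2N_s^{1/s})$ of the remaining points. The process therefore ends after at most

$$1+2N_s^{1/s}\log|W| \tag{11}$$

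steps. By (10), the chosen forms $7\theta$-serve all of $Y$, and $7\theta=\varepsilon/2$.

Since $s\ge d^{-1}\log(1/\varepsilon)$, we have $(50rs/\sqrt\theta)^{1/s}\le Ce^{d/2}$, and so $N_s^{1/s}\le(C\ell/\sqrt\varepsilon)^d$. Moreover, $\log|W|\le\mu\log(1+2/\eta)\le C^d\ell$. Substitution in (11) proves (7b).

*Proof of (7c).* We use the Yomdin–Gromov parametrization theorem [20, 21] in the following form. Let a semialgebraic subset of $[-1,1]^\mu$ have dimension at most $d$ and be described by at most $D$ polynomials of degree at most $D$. Then it is the union of the images of $C^2$ maps $\varphi:(0,1)^d\to\mathbb R^\mu$ whose first and second partial derivatives are bounded by one, and the number of maps is bounded in terms of $\mu,d,D$.

The set $Y$ is the image of a subset of the product of the unit spheres of the blocks under $z\mapsto b(z)/\|b(z)\|_\infty$. Its dimension is thus at most $d$. By quantifier elimination, it has a description whose size is bounded in terms of $d$ alone. It therefore suffices to serve the image of one map $\varphi$, which we do by the net argument of [8, 9].

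For $u\in\mathcal K$, the Hessian of $u^\top\varphi$ has norm at most $2\mu d$. Hence

$$f_u(t)\doteq u^\top\varphi(t)+\mu d\,\|t\|^2$$

is convex on $(0,1)^d$. For each $t$ choose $u(t)\in\mathcal K$ maximizing $f_u(t)$, and let $\pi(t)$ be the gradient of $f_{u(t)}$ at $t$. The points $t+\pi(t)$ lie in a ball of $\mathbb R^d$ whose radius is bounded in terms of $d$. We can thus choose at most $C_d\,\varepsilon^{-d/2}$ parameters $t_i$ so that every $t+\pi(t)$ is within $\sqrt\varepsilon$ of some $t_i+\pi(t_i)$.

For such a pair, convexity and the maximality of $u(t_i)$ give

$$f_{u(t)}(t)\le f_{u(t_i)}(t_i)+\pi(t)^\top(t-t_i),\qquad f_{u(t_i)}(t)\ge f_{u(t_i)}(t_i)+\pi(t_i)^\top(t-t_i).$$

Subtracting, we obtain

$$\|\varphi(t)\|_{\mathcal K}-u(t_i)^\top\varphi(t)\le(\pi(t)-\pi(t_i))^\top(t-t_i)\le\tfrac14\|t+\pi(t)-t_i-\pi(t_i)\|^2\le\frac\varepsilon4 .$$

Since $\|\varphi(t)\|_{\mathcal K}\ge1$, the form $u(t_i)$ $(\varepsilon/4)$-serves $\varphi(t)$. This proves (7c). □

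### 2.4 A Lower Bound

The exponent $d/2$ in Theorem 2.1 cannot be lowered.

**Theorem 2.2** (Necessary Number of Vertices) *In each of the models (2), with $d\ge1$ and $0<\varepsilon\le1$, it holds that $N(\varepsilon)\ge(32\varepsilon)^{-d/2}$.*

*Proof* We may assume $\varepsilon<1/32$. The sine of the angle between two lines through the origin is a metric. In each block $\mathbb R^{n_a}$, choose a maximal family of lines at pairwise distances greater than $\sqrt{32\varepsilon}$.

For $n_a\ge2$, the squared distance of a uniformly random line from a fixed line has density proportional to $t^{(n_a-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The last factor is increasing, so this squared distance is at most $32\varepsilon$ with probability at most $(32\varepsilon)^{(n_a-1)/2}$. By maximality, the family has at least $(32\varepsilon)^{-(n_a-1)/2}$ lines. This also holds for $n_a=1$.

Represent each line by a unit vector, with $x_0\ge0$ in model (2c). Let $Z$ be the Cartesian product of the resulting families, so that $|Z|\ge(32\varepsilon)^{-d/2}$.

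For a tuple $\xi=(\xi^a)$ of unit vectors, let

$$u^\xi(z)\doteq\prod_a(\xi^{a\top}z^a)^{r_a}.$$

Let $\mathcal D$ consist of the data whose forms are $\pm u^\xi$, for all $\xi$. Then $h_{\mathcal D}=1$ on $Z$. By Lemma 2.1, an $\varepsilon$-vertex set contains, for each $z\in Z$, an element $V$ with $u_V(z)\ge1$.

Suppose that the same $V$ does this for $z,z'\in Z$. Since $V\in(1+2\varepsilon)\operatorname{conv}\mathcal D$, some $\xi$ satisfies

$$|u^\xi(z)|+|u^\xi(z')|\ge\frac2{1+2\varepsilon}\ge2-4\varepsilon .$$

Both terms are then at least $1-4\varepsilon$. In each block, the lines of $z^a$ and $z'^a$ are therefore within $\sqrt{8\varepsilon}$ of the line of $\xi^a$, and hence within $\sqrt{32\varepsilon}$ of each other. This forces $z=z'$. The vertex set thus has at least $|Z|$ elements. □

*Remark 2.1* (Sharpness) If $\varepsilon\ge2^{-d}$, then $\ell\le2$, and Theorems 2.1 and 2.2 give

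$$(32\varepsilon)^{-d/2}\le N(\varepsilon)\le(C/\varepsilon)^{d/2}.$$

For fixed $d$ they give $N(\varepsilon)=\Theta(\varepsilon^{-d/2})$. In particular, a positive tolerance is necessary for general sets.

*Remark 2.2* (Other Formulations) The worst-case growth cannot be avoided by a different encoding, for instance an SDP with slack variables and rational data. Let $\varepsilon<1/32$, and for nonempty $I\subset Z$ let $\mathcal D^I$ correspond to the forms $\pm u^\xi$, $\xi\in I$. If $\xi\in I\setminus J$, then

$$h_{\mathcal D^J_\varepsilon}(\xi)\le(1+2\varepsilon)\sqrt{1-32\varepsilon}<1=h_{\mathcal D^I}(\xi),$$

so $\mathcal D^J_\varepsilon$ does not dominate $\mathcal D^I$. Consider any condition on the nominal data and $x$ that follows from robust feasibility on $\mathcal D^I_\varepsilon$ and implies robust feasibility on $\mathcal D^I$. By the above, it determines $I$. Any binary encoding of such conditions therefore uses at least $(32\varepsilon)^{-d/2}-1$ bits for some $I$.

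### 2.5 Computation of the Vertex Set

The proof of (7b) uses Corollary 2.1 only to bound the number of greedy steps. It therefore leads to an algorithm for Problem 2.2.

**Corollary 2.2** (Construction) *In the setting of Theorem 2.1, let $\varepsilon$ be rational and let $\mathcal D$ be a rational polytope, given by an oracle that returns a vertex maximizing a given rational linear function. Let $\varepsilon$ and the vertices have encoding length at most $\nu$. An $\varepsilon$-vertex set satisfying the bound (7b) can be computed with $(2d/\varepsilon)^{O(d)}\nu^{O(1)}$ bit operations and oracle calls.*

*Proof* Two oracle calls maximize a linear function over $\mathcal K$ and express the maximizer as a difference of vertices. A basis of the span of $\mathcal K$ is found by repeatedly maximizing functionals that vanish on the elements found so far. The barycentric spanner algorithm of Awerbuch and Kleinberg [22] then finds $b_1,\dots,b_\mu\in\mathcal K$, with all coordinates of $\mathcal K$ in $[-2,2]$, using $O(\mu^2\log(2\mu))$ calls.

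To construct $W$, consider the $(2d/\varepsilon)^{O(1)}$ polynomials

$$b_i-\gamma b_j,\qquad1\le i,j\le\mu,\quad\gamma\in\eta\mathbb Z\cap[-1,1].$$

Their signs at $z$ determine whether $b(z)=0$. If $b(z)\ne0$, they determine a coordinate of largest modulus, its sign, and each coordinate of $b(z)/\|b(z)\|_\infty$ up to $\eta$.

All realizable sign vectors of $S$ integer polynomials of degree at most three in $k$ variables can be listed with $S^{k+1}2^{O(k)}$ arithmetic operations. The integers involved have length at most $2^{O(k)}$ times that of the coefficients [23, Chap. 13]. Here $k\le d+2$, so we obtain a set $W$ as in (9), of cardinality $(2d/\varepsilon)^{O(d)}$, within the stated time.

Computing $\mathcal K'$, running the greedy selection and forming (8) take time polynomial in $|W|$, $d$ and $\nu$. □

The oracle can be implemented in polynomial time for polytopes described by inequalities, for their affine images, and for explicit vertex lists. The computation is done once for all nominal data and objectives.

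## 3 SDPs with Independently Uncertain Coefficient Matrices

For joint uncertainty in (2c), Theorem 2.2 shows that the count is exponential in $m$ when $\varepsilon<1/32$. Suppose now that the coefficient matrices vary independently of one another, as in [3], but that the entries within each matrix may be coupled:

$$\bar F(x)+\Delta_0+\sum_{k=1}^mx_k\Delta_k\preceq0,\qquad\forall\Delta_k\in\mathcal D_k,\quad k=0,\dots,m. \tag{12}$$

With the slack variables of [3], the count becomes polynomial in $m$ for fixed $n$.

**Theorem 3.1** *Let $n\ge2$ and $0<\varepsilon\le1$, and let the sets $\mathcal D_k=-\mathcal D_k\subset\mathbb S^n$ be nonempty and compact. There exist*

$$N\le\big(2200\,(m+1)^2/\sqrt\varepsilon\big)^n$$

*tuples $(V_0^i,\dots,V_m^i)$, with $V_k^i\in(1+\varepsilon)\mathcal D_k$, such that the following holds for all $\bar F$ and $x$. If some $\xi\in\mathbb R^m$ satisfies*

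$$\bar F(x)+V_0^i+\sum_{k=1}^m\xi_kV_k^i\preceq0,\qquad i=1,\dots,N, \tag{13a}$$

$$-\xi_k\le x_k\le\xi_k,\qquad k=1,\dots,m, \tag{13b}$$

*then (12) holds. Conversely, if (12) holds for the sets $(1+\varepsilon)\mathcal D_k$, then (13) holds with $\xi_k=|x_k|$.*

*Proof* The converse follows from the symmetry of the sets. For the first assertion, let $h_k(v)=\max_{\Delta\in\mathcal D_k}v^\top\Delta v\ge0$. We construct tuples such that

$$\text{for every }v\text{ there is an }i\text{ with }v^\top V_k^iv\ge h_k(v)\text{ for all }k. \tag{14}$$

If $\mathcal D_k=\{0\}$, set $V_k^i=0$ and omit that index. If no index remains, (14) is trivial. Otherwise, the remaining functions $h_k$ are all positive on a dense set $\Omega$.

The products $\prod_kv^\top\Delta_kv$, with $\Delta_k\in\mathcal D_k$, are forms of a common degree at most $2(m+1)$ and of test dimension $n-1$. Corollary 2.1 selects at most $(100(m+1)/\sqrt\varepsilon)^n$ tuples $(\Delta_k)$. For each $v\in\Omega$, one of them satisfies

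$$\prod_k\frac{|v^\top\Delta_kv|}{h_k(v)}\ge\frac1{1+\varepsilon}.$$

No factor exceeds one, so $(1+\varepsilon)|v^\top\Delta_kv|\ge h_k(v)>0$ for every $k$.

It remains to correct the signs. By Warren's theorem [24], $S\ge n$ polynomials of degree at most two in $n$ variables realize at most $(8eS/n)^n$ sign vectors without zero entries. Repeating polynomials so that $S=n(m+1)$, we see that the quadratic forms of each tuple realize at most $(8e(m+1))^n$ such vectors $(s_k)$. For each of them, include the tuple $V_k=(1+\varepsilon)s_k\Delta_k$. Since $800e<2200$, the total is within the stated bound.

Now (14) holds on $\Omega$. The set of vectors on which it holds is a finite union of closed sets, so it holds everywhere.

Assume (13). Given $v$, choose $i$ as in (14). For all admissible $\Delta_k$,

$$v^\top\Big(\bar F(x)+\Delta_0+\sum_kx_k\Delta_k\Big)v\le v^\top\bar F(x)v+h_0(v)+\sum_k\xi_kh_k(v)\le v^\top\Big(\bar F(x)+V_0^i+\sum_k\xi_kV_k^i\Big)v\le0 .$$

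This proves (12). □

*Remark 3.1* For intervals, the count in [3] is independent of $m$. For general sets and $\varepsilon<1$, no formulation of type (13) has this property.

To see this, let $n=2$, $\mathcal D_0=\{0\}$ and $\mathcal D_k=[-1,1]Q_k$, where $v^\top Q_kv=v_1(v_2-kv_1)$. Write $V_k^i=t_k^iQ_k$. If $m>2^N$, there are indices $k<k'$ with $t_k^it_{k'}^i\ge0$ for all $i$. At $v=(1,(k+k')/2)$,

$$v^\top(V_k^i+V_{k'}^i)v\le(1+\varepsilon)\frac{k'-k}2<k'-k=h_k(v)+h_{k'}(v).$$

Let $x=\xi$ have ones in positions $k,k'$ and zeros elsewhere. A nominal matrix of the form (3) then satisfies (13) and violates (12). Hence $N\ge\log_2m$.

## 4 Examples

*Example 4.1* (Uncertain Linear Systems) Consider a plant with state $\chi\in\mathbb R^n$, $n\ge2$, and input $\upsilon\in\mathbb R^{n_u}$,

$$\dot\chi=A(t)\chi+B(t)\upsilon,\qquad[A(t)\ \ B(t)]\in\mathcal D,$$

where $\mathcal D$ is any nonempty compact set. Apply Theorem 2.1 to model (2b), with $p=n$ and $q=n+n_u$. It provides at most $(100/\sqrt\varepsilon)^{2n+n_u-1}$ matrices $V_i\in\mathcal D_\varepsilon$ such that $v^\top\Delta w\le\max_iv^\top V_iw$ for all $\Delta\in\mathcal D$ and all $v,w$. By the separation theorem,

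$$\{\Delta w:\Delta\in\mathcal D\}\subset\operatorname{conv}\{V_iw\}\subset\{\Delta w:\Delta\in\mathcal D_\varepsilon\},\qquad\forall w .$$

Every trajectory of the plant is therefore a trajectory of the polytopic differential inclusion with vertices $V_i$, even though their convex hull need not contain $\mathcal D$. In turn, every trajectory of that inclusion is a trajectory of the inflated one. Any property that a controller guarantees for all trajectories of the polytopic model thus holds for the plant, also when the controller is nonlinear or dynamic. Enclosing $\mathcal D$ itself in a polytope can instead require an exponent of order $n(n+n_u)$.

*Example 4.2* (A Factor of Two) At moderate accuracy, Lemma 2.3 alone gives smaller constants. In model (2a), let $n\ge2$ and $\mathcal D=-\mathcal D$. Take $\mathcal G=\{u_\Delta:\Delta\in\mathcal D\}$, and let $E_0$ consist of the homogeneous polynomials of degree $n-2$. The dimension ratio is at most $2(2n-1)/n<4$, and at most $2\binom{3n-1}{n-1}$ matrices $\Delta^i$ are selected. The matrices $\pm2\Delta^i$ then dominate $\mathcal D$, and their number is at most

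$$\frac43\binom{3n}{n}<7^n .$$

## 5 Conclusions

Up to an inflation of the uncertainty by a fraction $\varepsilon$ of its width, the reduction in the exponent known for interval LMIs holds for all compact uncertainty sets. In the three models considered, the worst-case number of scenarios is governed by the test dimension $d$, which is $n-1$, $p+q-2$ or $n+m-1$. It is $(\Theta(1)/\varepsilon)^{d/2}$ for $\varepsilon\ge2^{-d}$ and $\Theta(\varepsilon^{-d/2})$ for fixed $d$. The constants have not been optimized and are much larger than in the interval case. We leave open whether the factor $\ell^{d+1}$ in (7b) can be removed for all $d$ and $\varepsilon$ simultaneously, as it can for ordinary polytopic approximation [11].

## References

1. Ben-Tal, A., Nemirovski, A.: Robust convex optimization. Math. Oper. Res. **23**, 769–805 (1998)
2. El Ghaoui, L., Oustry, F., Lebret, H.: Robust solutions to uncertain semidefinite programs. SIAM J. Optim. **9**, 33–52 (1998)
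3. Calafiore, G., Dabbene, F.: Reduced vertex set result for interval semidefinite optimization problems. J. Optim. Theory Appl. **139**, 17–33 (2008)
4. Rohn, J.: Positive definiteness and stability of interval matrices. SIAM J. Matrix Anal. Appl. **15**, 175–184 (1994)
5. Alamo, T., Tempo, R., Ramirez, D., Camacho, E.: A new vertex result for robustness problems with interval matrix uncertainty. Syst. Control Lett. **57**, 474–481 (2008)
6. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**, 811–833 (2002)
7. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
8. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
9. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
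10. Barvinok, A.: Thrifty approximations of convex bodies by polytopes. Int. Math. Res. Not. **2014**(16), 4341–4356 (2014)
11. Naszódi, M., Nazarov, F., Ryabogin, D.: Fine approximation of convex bodies by polytopes. Am. J. Math. **142**, 809–820 (2020)
12. Agarwal, P.K., Har-Peled, S., Varadarajan, K.R.: Approximating extent measures of points. J. ACM **51**, 606–635 (2004)
13. Altschuler, J.M., Parrilo, P.A.: Kernel approximation on algebraic varieties. arXiv:2106.02755 (2021)
14. Zhang, Y., Kileel, J.: Norming sets for tensor and polynomial sketching. arXiv:2506.05174 (2025)
15. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
16. Gurvits, L.: Classical complexity and quantum entanglement. J. Comput. Syst. Sci. **69**, 448–484 (2004)
17. King, A.D.: Moduli of representations of finite dimensional algebras. Q. J. Math. **45**, 515–530 (1994)
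18. Petridis, G.: New proofs of Plünnecke-type estimates for product sets in groups. Combinatorica **32**, 721–733 (2012)
19. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Math. **13**, 383–390 (1975)
20. Gromov, M.: Entropy, homology and semialgebraic geometry. Astérisque **145–146**, 225–240 (1987)
21. Burguet, D.: A proof of Yomdin–Gromov's algebraic lemma. Isr. J. Math. **168**, 291–316 (2008)
22. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
23. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
24. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Am. Math. Soc. **133**, 167–178 (1968)
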